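# Taming the Monster in Every MDP: A Tight Complexity Measure for Offline-Oracle Efficient Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the regret of black-box reductions from episodic reinforcement learning to offline density estimation. The answer is given by a new complexity measure, the *reach coefficient* $\mathrm{reach}_k$: the largest average probability with which $k$ policies can visit $k$ disjoint sets of state–action pairs.

Our algorithm makes $\tilde O(H)$ calls to any offline oracle with cumulative Hellinger error $\beta$, and has no other access to the model class. In every MDP of horizon $H$, its regret over $T$ episodes is $\tilde O(\min_k\{T\,\mathrm{reach}_k+k\beta\})$. A matching lower bound holds for every transition kernel once the agent is given an option to stop. It holds even if the transitions are known and an online oracle is called after every episode. We also show that $\tilde\Omega(H)$ calls are necessary.

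For MDPs with total coverability $C$, the regret is $\tilde O(\sqrt{CT\beta})$. If the fitted models are also coverable, a variant that only plans and evaluates policies in them loses a factor $\tilde O(\sqrt H)$.

## 1 Introduction and Related Work

In episodic reinforcement learning (RL), an agent runs a policy for $H$ steps in an unknown Markov decision process (MDP), and repeats this for $T$ episodes. Its regret is its total shortfall relative to an optimal policy. When the state space is large, the agent must generalize across states, usually by fitting a model with supervised learning. An *oracle-efficient* algorithm treats the fitting procedure as a black box and only decides which data to collect. The most convenient black box is an *offline* oracle, such as maximum likelihood, which is accurate only for the policies that produced its data.

For contextual bandits this approach is well developed. Foster and Rakhlin (2020) gave an optimal reduction to online regression, and Simchi-Levi and Xu (2022) gave one with $O(\log T)$ calls to offline regression. Qin and Zhang (2026) unified the offline reductions through their OE2D algorithm and the Decision-Offline Estimation Coefficient (DOEC). They ask whether their principle extends to RL, and whether their complexity measure also yields lower bounds.

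The difficulty in RL is that the agent does not know where a policy leads. An exploration plan computed in a fitted model may rely on transitions that do not exist. Two questions remain open.

- **Is there a general reduction with few oracle calls?** Reductions with few calls are known for contextual tabular MDPs (Qian et al., 2024) and, with regret $T^{3/4}$, for linear MDPs (Hu et al., 2026). Under the general condition of coverability, Foster et al. (2024) obtain regret $T^{3/4}$ with $T$ calls. The $\sqrt T$ rate of Xie et al. (2022) requires a constrained search over the function class in every episode.
- **Which property of an MDP determines the regret of a reduction?** Coverability is sufficient for learning, and so are several weakenings of it (Liu et al., 2023; Amortila et al., 2024). It is not known which condition is necessary, or whether an online oracle would allow smaller regret.

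We answer both questions.

- We introduce the reach coefficient (Definition 1) and the algorithm QUOTA. With $\tilde O(H)$ oracle calls, QUOTA has regret $\tilde O(\min_k\{T\,\mathrm{reach}_k+k\beta\})$ in every MDP (Theorem 1). The coefficient is that of the true MDP and need not be known. The oracle may be improper.
- We prove a matching lower bound for every transition kernel with a stopping option (Theorem 3). On these kernels, known transitions, an online oracle and unlimited calls together save at most logarithmic factors, and coverability is *necessary* for $O(\sqrt T)$ regret. The number of calls is also optimal up to logarithms (Theorem 4).
- Under coverability we obtain regret $\tilde O(\sqrt{CT\beta})$, with no further polynomial dependence on $H$. We also give a variant based on planning (Theorem 2), and find the optimal exponent of $T$ under every $L^q$ coverage condition.

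Our results concern model-based reductions that know nothing about the model class. Unlike OE2D, they do not exploit known linear structure across actions. Appendix A covers further related work and the ideas we borrow.

## 2 Preliminaries

**Basic Notations.** For a nonnegative function $\nu$ on a finite set, let $\nu(E)=\sum_{x\in E}\nu(x)$, and let $\|\nu\|$ be its total mass. The squared Hellinger distance is $D^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. It satisfies $\mathrm{TV}^2\le D^2\le\min\{2\,\mathrm{TV},\mathrm{KL}\}$. We assume $T\ge2$ and set $L=\lceil\log_2(16HT)\rceil$. A tilde hides powers of $L$.

**Basic Assumptions.** The state space $\mathcal S$ consists of disjoint layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. The action space is $\mathcal A$, and $\mathcal Z=\mathcal S\times\mathcal A$. A *model* $M$ assigns to each $z\in\mathcal Z$ a distribution $M(z)$ of the reward and the next state. In every model, the total reward of an episode lies in $[0,1]$. All sets are finite, but their sizes do not enter the regret bounds.

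A policy may be randomized and depend on the history of the episode. It chooses its action distributions from a fixed closed convex set $\Lambda$. The full simplex gives standard regret, and a set of smooth distributions gives smoothed regret.

We write $M^*$ for the true model, $P^\pi$ for the law of an episode under $\pi$, and $d^\pi(z)$ for the probability of visiting $z$. Hats denote the same quantities in a fitted model $\hat M$.

**Main Performance Measure: Regret.** Let $J(\pi)$ be the expected total reward, and let $\mathrm{Reg}(\pi)=\max_{\pi'}J(\pi')-J(\pi)$. The regret of an algorithm is $\sum_{t=1}^T\mathrm{Reg}(\pi_t)$.

**Running Examples.**

1. *Coverability* (Xie et al., 2022). The total coverability is $C=\sum_{z\in\mathcal Z}\max_\pi d^\pi(z)$. This is the usual coefficient summed over layers. It is at most $HS|\mathcal A|$ for Block MDPs with $S$ latent states per layer, and at most $Hd|\mathcal A|$ for MDPs of rank $d$.
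2. *$L^q$ coverage*, for $1<q<\infty$. Each layer has a distribution $\nu_h$ on $\mathcal S_h\times\mathcal A$ with $\|d^\pi/\nu_h\|_{L^q(\nu_h)}\le C_q$ for all $\pi$. Here $C$ can be arbitrarily large.

**Estimation Oracles.** An *offline oracle with error $\beta\ge1$* receives episodes generated by adaptively chosen policies $\pi_1,\dots,\pi_N$. It returns any model $\hat M$ such that

$$\sum_{i=1}^N D^2(P^{\pi_i},\hat P^{\pi_i})\le\beta. \tag{1}$$

This is the oracle of Foster et al. (2024). Our upper bounds hold on the event that all answers satisfy (1). For maximum likelihood over a finite class $\mathcal M\ni M^*$, this event has probability at least $1-\delta$ with $\beta=\max\{1,2\ln(|\mathcal M|/\delta)\}$ (Appendix B.1).

An *online oracle* supplies a model $\hat M_t$ before episode $t$. Its error is $\sum_tD^2(P^{\pi_t},\hat P_t^{\pi_t})$.

A *black-box reduction* knows $\mathcal S,\mathcal A,\Lambda,T,\beta$ and learns about its episodes only through oracle answers. It must work for all answers that satisfy the oracle's guarantee.

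## 3 The QUOTA algorithm and its guarantees

**The Reach Coefficient: a New Complexity Measure.** An episode *hits* $E\subseteq\mathcal Z$ if it visits a pair in $E$.

**Definition 1.** For an integer $k\ge1$,

$$\mathrm{reach}_k(M)=\max_{E_1,\dots,E_k\subseteq\mathcal Z\ \text{disjoint}}\ \frac1k\sum_{i=1}^k\max_\pi P_M^\pi(\text{hit }E_i).$$

The sets may be empty. We also define

$$\Phi(M)=\min_{k\ge1}\{T\,\mathrm{reach}_k(M)+k\beta\}.$$

The coefficient depends only on the transitions. It is large when there are $k$ separate regions that an agent can choose to visit, each of which could hide a reward. Taking the sets to be layers shows that $\mathrm{reach}_k=1$ for $k\le H$.

In the running examples,

$$\mathrm{reach}_k\le C/k,\qquad \mathrm{reach}_k\le HC_q\,k^{-(1-1/q)}. \tag{2}$$

The first inequality is a union bound. For the second, Hölder's inequality gives $P^\pi(\text{hit }E)\le C_q\sum_h\nu_h(E)^{1-1/q}$, and we average over the sets using concavity.

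**Parameters and Prices.** Let $\kappa=512L$, $\alpha=4\kappa$ and $b=18\alpha^2\beta$. The algorithm runs in epochs with accuracy $\Delta=16,8,4,\dots$, and sets $\gamma=64\alpha b/\Delta$. Given a fitted model, the *price* of a policy is

$$c(\pi)=\big(\Delta+\widehat{\mathrm{Reg}}(\pi)\big)/\kappa .$$

**Cells.** After each action, the agent draws an independent *level* $\ell\in\{1,\dots,L\}$. The probabilities are $p_\ell=2^{-\ell}$ for $\ell<L$, and $p_L=2^{1-L}$. Policies may depend on past levels. The pair $y_h=(z_h,\ell_h)$ is the *cell* visited at step $h$. For a cell $y=(z,\ell)$ we write $p(y)=p_\ell$.

**Monitors and Counts.** A *monitor* consists of a set $\mathcal K$ of known cells and probabilities $\theta:\mathcal Z\to[0,1]$. It watches an episode without affecting it. At step $h$ it *discards* the episode with probability $\theta(z_h)$, using a private coin. Otherwise, if $y_h\notin\mathcal K$, it *exits* at $y_h$. It stops at the first discard or exit, whose step we call $\sigma$. If neither occurs, $\sigma=\infty$.

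The algorithm keeps a log of its exploratory episodes, each with its policy and monitor. The oracle is always called on the whole log. The *count* of a cell is

$$n(y)=\sum_{i\in\text{log}}P^{\pi_i}(\text{monitor } i \text{ exits at }y).$$

The algorithm does not know $n$. It computes $\hat n$, the same sum in the latest fitted model, using the stored monitors.

**Caps and Quotas.** The algorithm maintains a *cap* $\mu:\mathcal Z\to[0,1]$. A cell $y=(z,\ell)$ has *quota* $Q(y)=\gamma\mu(z)$, and the known set is $\mathcal K=\{y:\hat n(y)\ge Q(y)\}$.

The monitor of a policy $\pi$ uses this $\mathcal K$ and discards the flow that exceeds the cap. It is defined layer by layer, with $0/0=0$:

$$f^\pi(z)=\hat P^\pi(z_h=z,\ \sigma\ge h),\qquad o^\pi(z)=(f^\pi(z)-\mu(z))_+,\qquad\theta(z)=o^\pi(z)/f^\pi(z).$$

Thus $\|o^\pi\|$ is the probability of a discard in $\hat M$. Let $\hat e^\pi(y)$ and $e^\pi(y)$ be the probabilities that this monitor exits at $y$ in $\hat M$ and in $M^*$.

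> **Algorithm 1: QUOTA.** The algorithm halts as soon as $T$ episodes have been played.
>
> Call the oracle on the empty log. For each *epoch* $\Delta=16,8,4,\dots$ with $\Delta\ge2/T$, set $\mu\leftarrow0$ and run the following *stage* $4HL$ times.
>
> 1. Let $\hat M$ be the latest answer and $\hat\pi$ an optimal policy in it. Throughout the stage, $c$, $\mathcal K$, $o^\pi$ and $\hat e^\pi$ refer to this model.
> 2. While some $\pi$ has $\|o^\pi\|>c(\pi)$, set $\mu\leftarrow\mu+o^\pi$ and recompute $Q$, $\mathcal K$ and the monitors. These then stay fixed for the stage.
> 3. Let $B$ be the set of cells outside $\mathcal K$. Run the following *round* $L$ times.
>    - (a) Set $m\leftarrow0$. Let $U$ always denote $\{y\in B:m(y)<50Q(y)\}$.
>    - (b) While some $\pi$ has $\hat e^\pi(U)>c(\pi)$: set $m\leftarrow m+\hat e^\pi\mathbf 1_U$, run and log one episode of $\pi$, and run $\lceil\kappa c(\pi)/\Delta\rceil$ unlogged episodes of $\hat\pi$.
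>    - (c) Call the oracle. With $\hat n$ computed from the new answer, set $B\leftarrow\{y\in B\setminus U:\hat n(y)<16Q(y)\}$.
>
> After the last epoch, play an optimal policy of the latest answer.

Step 2 terminates because $\mu$ stays at most $1$ and each update adds mass at least $\Delta/\kappa$. Step 3(b) runs a policy whenever its predicted contribution to unfilled quotas exceeds its price. Step 3(c) checks which of the predicted contributions occurred.

In a multi-armed bandit, the cell $(a,\ell)$ is filled when $2^{-\ell}$ exceeds roughly the price of arm $a$. The arm is therefore played about $\gamma/c(a)$ times, which is inverse gap weighting.

**Theorem 1.** *For every true model $M^*$ and every offline oracle with error $\beta$, QUOTA makes at most $4HL^3+1$ oracle calls and has regret*

$$O\Big(\min_{k\ge1}\big\{L\,T\,\mathrm{reach}_k(M^*)+L^4k\beta\big\}\Big)=\tilde O(\Phi(M^*)).$$

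The policies played between two calls do not depend on the intervening data, so QUOTA also runs in $\tilde O(H)$ batches. Substituting (2) and optimizing $k$ gives the following for $T\ge\beta$.

- Under coverability, the regret is $\tilde O(\sqrt{CT\beta})$. With maximum likelihood this is $\tilde O(\sqrt{CT\ln(|\mathcal M|/\delta)})$. Up to logarithms, no algorithm can improve this dependence on $C$, $T$ and $\ln|\mathcal M|$, even in contextual bandits (Agarwal et al., 2012).
- Under $L^q$ coverage, the regret is $\tilde O\big((HC_qT)^{q/(2q-1)}\beta^{(q-1)/(2q-1)}\big)$. Section 5 shows that the exponent of $T$ is optimal.

**Proof Idea of Theorem 1.** Call a set $E$ of cells *thin* if $\sum_{y\in E}p(y)n(y)\le b$. The errors of any oracle answer can be represented by a thin set. So the probability of hitting a thin set bounds the error in evaluating a policy. We show that this probability is at most $(\Delta+\mathrm{Reg}(\pi))/16$ for every $\pi$, an RL counterpart of the good-coverage property of OE2D.

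To halve $\Delta$, we follow one trajectory that hits a thin set through all stages of an epoch. In each stage, outside an unlikely event, the count of one of its $H$ cells doubles. This can happen only $O(HL)$ times, so the trajectory must meet the unlikely event in half of the stages.

The regret of an epoch is bounded by its total quota. A linear programming duality bounds the total quota by the reach coefficient. Appendix B gives the full proof.

**Extension: Oracles for i.i.d. Data.** Suppose the oracle needs i.i.d. data, and guarantees $\mathbb E_{\pi\sim\lambda}D^2(P^\pi,\hat P^\pi)\le\beta/N$ from $N$ episodes of a mixture $\lambda$. We can then collect a fresh sample before each call. This multiplies the term $k\beta$ in the expected regret by $\tilde O(H)$ (Appendix B.6).

## 4 An Efficient Algorithm Based on Planning

We do not know how to carry out Step 2 in polynomial time. When the fitted models are coverable, it can be replaced by

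$$\mu(z)\leftarrow\max\big\{\mu(z),\ \max_\pi\hat d^\pi(z)\big\}\qquad\text{for all }z. \tag{3}$$

Nothing is discarded under this cap, and the search in Step 3(b) becomes ordinary planning.

**Theorem 2.** *Suppose every oracle answer has total coverability at most $\bar C$. With (3) in place of Step 2, QUOTA makes at most $4HL^3+1$ oracle calls and has regret $O(L^3\sqrt{H\bar CT\beta})$. It uses the fitted models only to solve planning problems and to compute visit probabilities, with one extra bit of state. If $\Lambda$ is the simplex and the answers are given as tables, it needs $\mathrm{poly}(|\mathcal S|,|\mathcal A|,T)$ arithmetic operations outside the oracle.*

The assumption holds for maximum likelihood over any class of coverable models. The algorithm does not need to know $\bar C$. The proof is in Appendix C.

## 5 Lower Bounds and the Connection to Online Oracles

The *stopping extension* $M^\dagger$ of $M$ has actions $\mathcal A\times\{0,1\}$. Action $(a,0)$ moves as $a$ does in $M$. Action $(a,1)$ *stops*: the episode spends its remaining steps in sink states, one per layer. An action distribution is allowed if its marginal on $\mathcal A$ lies in $\Lambda$.

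**Theorem 3.** *Let $M$ be any model and let $T\ge\beta\ge1$. Then $\Phi(M)\le\Phi(M^\dagger)\le4\Phi(M)$. Moreover, there is a class $\mathcal M$ of at most $T+1$ models, all with the transitions of $M^\dagger$, with the following properties.*

1. *Every black-box reduction has expected regret at least $\Phi(M)/1024$ for some $M^*\in\mathcal M$ and some offline oracle with error $\beta$. This holds even if the reduction knows $\mathcal M$, calls the oracle after every episode, and is promised online error at most $\beta+1$.*
2. *For $\beta=1$, the same lower bound holds for all algorithms, including those that observe their episodes.*

By Theorems 1 and 3, the optimal regret of a black-box reduction on the kernel $M^\dagger$, in the worst case over rewards, is $\tilde\Theta(\Phi(M^\dagger))$. This holds for each $M$, and one algorithm attains it for all $M$. Appendix D.2 derives two consequences.

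- *Coverability is necessary for $O(\sqrt T)$ regret.* If regret $\sqrt{KT\beta}$ is achievable on $M^\dagger$ for all $T$ and all rewards, then $M$ has total coverability $O(K)$.
- *Under $L^q$ coverage the optimal exponent of $T$ is $q/(2q-1)$.* In particular, a bounded second moment of the density ratio guarantees $T^{2/3}$ and no better.

**Theorem 4.** *Suppose a black-box reduction makes at most $H/L-1$ oracle calls. Then there are a deterministic MDP with $C\le4H$ and an offline oracle with error $1$ for which its expected regret is at least $T/2$.*

## 6 Conclusion

One quantity, the reach coefficient, governs how well RL reduces to black-box density estimation, and $\tilde O(H)$ offline calls suffice to attain it. Several questions remain. Can the bound of Theorem 1 be attained by planning alone? Is there a model-free version that uses regression oracles? Can the reach coefficient be combined with the DOEC to exploit known structure across actions?

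## References

- Agarwal, A., Dudík, M., Kale, S., Langford, J., and Schapire, R. (2012). Contextual bandit learning with predictable rewards. AISTATS.
- Agarwal, A., Hsu, D., Kale, S., Langford, J., Li, L., and Schapire, R. (2014). Taming the monster: A fast and simple algorithm for contextual bandits. ICML.
- Amortila, P., Foster, D. J., and Krishnamurthy, A. (2024). Scalable online exploration via coverability. arXiv:2403.06571.
- Balagopalan, K., Qin, H., Jun, K.-S., and Zhang, C. (2026). Efficient contextual partial monitoring with general function approximation. arXiv:2610.19804.
- Brafman, R., and Tennenholtz, M. (2002). R-max: A general polynomial time algorithm for near-optimal reinforcement learning. JMLR.
- Feige, U. (2009). On maximizing welfare when utility functions are subadditive. SIAM Journal on Computing.
- Foster, D. J., Han, Y., Qian, J., and Rakhlin, A. (2024). Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122.
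- Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, D. J., and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML.
- Hu, H., Qian, J., and Simchi-Levi, D. (2026). Model-based reinforcement learning with double oracle efficiency in policy optimization and offline estimation. arXiv:2605.00393.
- Huang, J., Chen, J., Zhao, L., Qin, T., Jiang, N., and Liu, T.-Y. (2022). Towards deployment-efficient reinforcement learning: Lower bound and optimality. ICLR.
- Jacod, J., and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*. Springer.
- Kearns, M., and Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. Machine Learning.
- Levy, O., Rosenberg, A., Cohen, A., and Mansour, Y. (2026). Towards minimax optimal regret bounds for stochastic contextual MDPs. arXiv:2612.39355.
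- Liu, F., Viano, L., and Cevher, V. (2023). What can online reinforcement learning with function approximation benefit from general coverage conditions? arXiv:2304.12886.
- Near-optimal PAC learning for low-rank MDPs (2026). arXiv:2612.28975.
- Qian, J., Hu, H., and Simchi-Levi, D. (2024). Offline oracle-efficient learning for contextual MDPs via layerwise exploration-exploitation tradeoff. arXiv:2405.17796.
- Qin, H., and Zhang, C. (2026). Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456.
- Simchi-Levi, D., and Xu, Y. (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. Mathematics of Operations Research.
- Uehara, M., Zhang, X., and Sun, W. (2022). Representation learning for online and offline RL in low-rank MDPs. ICLR.
- Xie, T., Foster, D. J., Bai, Y., Jiang, N., and Kakade, S. M. (2022). The role of coverage in online reinforcement learning. arXiv:2210.04157.
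- Xu, Y., and Zeevi, A. (2020). Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876.

## Appendix A. Additional Related Work

**Reductions to Offline Estimation.** The table lists the closest regret guarantees. Its first four rows show only the dependence on $T$.

| Work | MDPs | Regret | Oracle calls |
|---|---|---|---|
| Qian et al. (2024) | contextual tabular | $\sqrt T$ | $O(H\log\log T)$ |
| Levy et al. (2026) | contextual tabular | $\sqrt T$ | $O(T)$ |
| Hu et al. (2026) | linear | $T^{3/4}$ | $O(H\log\log T)$ |
| Foster et al. (2024) | coverable | $T^{3/4}$ | $T$ |
| Theorem 1 | all | $\tilde O(\Phi(M^*))\le\tilde O(\sqrt{CT\beta})$ | $\tilde O(H)$ |

The settings are not nested. The first two works need no model of the context distribution, while ours includes it in the model. Hu et al. allow infinite action spaces. Foster et al. also give a general offline-to-online conversion, which maintains a version space and loses a factor $\log|\mathcal M|$ in estimation error. Balagopalan et al. (2026) extend OE2D to partial monitoring.

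**Exploration with Function Approximation.** Foster et al. (2021) reduce RL to online estimation. Amortila et al. (2024) give planning-based algorithms with sample complexity guarantees under coverability. For low-rank MDPs, Uehara et al. (2022) and the preprint arXiv:2612.28975 obtain PAC guarantees from maximum likelihood.

**Borrowed Ideas.**

- Known sets come from Kearns and Singh (2002) and Brafman and Tennenholtz (2002). Qian et al. (2024) also restrict a fitted model to its trusted part.
- Recomputing counts from past policies follows Xu and Zeevi (2020) and Levy et al. (2026). The latter also use trajectory-level Hellinger distance to save horizon factors.
- The induction over epochs follows Agarwal et al. (2014), Simchi-Levi and Xu (2022), and Qin and Zhang (2026).
- Inequality (7) is a Hellinger-process estimate of the kind in Jacod and Shiryaev (2003).
- Lemma 8 uses the standard rounding of the configuration linear program (see Feige, 2009).
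- Theorem 4 adapts the combination-lock argument for deployment complexity (Huang et al., 2022).

## Appendix B. Proofs for Section 3

### B.1 Basic Notations and Favorable Event

We fix a run of the algorithm in which every answer satisfies (1). All probabilities from Section B.2 on refer to a fresh episode, with this run held fixed.

To verify (1) for maximum likelihood, fix $M\in\mathcal M$. The product over logged episodes of $\sqrt{P_M^{\pi_i}/P^{\pi_i}}\,\exp(D^2(P^{\pi_i},P_M^{\pi_i})/2)$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$ all these products stay below $|\mathcal M|/\delta$. At the maximizer, the product of likelihood ratios is at least $1$. This gives (1).

Levels and coins have the same conditional laws in every model. The likelihood ratio between two models is therefore a function of the trajectory, and recording levels and coins does not change $D^2$.

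Let $g(t)=\sum_{\ell:\,p_\ell\le t}p_\ell$. It equals $0$ for $t<2^{1-L}$. It equals $2^{1-j}$ for $2^{-j}\le t<2^{1-j}$ with $1\le j<L$, and it equals $1$ for $t\ge1$. Hence

$$g(t)\le2t,\qquad\text{and}\qquad g(t)<1\ \Longrightarrow\ t\le g(t)+2^{1-L}. \tag{4}$$

Let $\varepsilon_0=H2^{1-L}\le1/(8T)$. By the definition of the discard probabilities, for every cell $y=(z,\ell)$ in layer $h$,

$$\hat P^\pi(y_h=y,\ \sigma\ge h,\ \text{no discard at step }h)\le p(y)\mu(z)=p(y)Q(y)/\gamma. \tag{5}$$

In particular, $\hat e^\pi\le Q/\gamma\le Q$.

Recall that a set $E$ of cells is thin if $\sum_{y\in E}p(y)n(y)\le b$. Define

$$\Gamma(\pi)=\max_{E\text{ thin}}P^\pi(\text{hit }E).$$

Counts only increase over time, so $\Gamma(\pi)$ only decreases.

### B.2 What an Oracle Answer Reveals

In this subsection $\hat M$ is an oracle answer, and $n,\hat n,\Gamma$ are evaluated at the time of the call. The cap $\mu$ is arbitrary.

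**Lemma 1.** *We have $\sum_y(\sqrt{n(y)}-\sqrt{\hat n(y)})^2\le\beta$. Consequently, there is a set $X$ of cells with*

$$Q(X)\le\beta,\qquad |\sqrt{n(y)}-\sqrt{\hat n(y)}|<\sqrt{Q(y)}\quad\text{for }y\notin X. \tag{6}$$

*Proof.* Let $e_i,\hat e_i$ be the exit distributions of logged episode $i$ in the two models. By the triangle inequality in $\ell_2$,

$$(\sqrt{n(y)}-\sqrt{\hat n(y)})^2\le\sum_i(\sqrt{e_i(y)}-\sqrt{\hat e_i(y)})^2.$$

Sum over $y$, and apply data processing and (1). Let $X$ be the set of cells where the left side is at least $Q(y)$. ∎

Let $\mathrm{tv}(z)=\mathrm{TV}(M^*(z),\hat M(z))$ and $E_{\rm err}=\{(z,\ell):p_\ell\le\alpha\,\mathrm{tv}(z)\}$.

**Lemma 2.** *The set $E_{\rm err}$ is thin.*

*Proof.* Fix a logged policy $\pi$. Write $D_\pi^2=D^2(P^\pi,\hat P^\pi)$, $v(z)=D^2(M^*(z),\hat M(z))$ and $S_h=\sum_{j\le h}v(z_j)$. Expectations are under $P^\pi$.

Let $\rho=\sqrt{\hat P^\pi/P^\pi}$. It is a product over steps, and the factor of step $h$ has conditional mean $1-v(z_h)/2\le e^{-v(z_h)/2}$. So $\mathbb E[\rho e^{S_H/2}]\le1$. Since $\mathbb E\rho=1-D_\pi^2/2$ and $e^x\ge1+x$, we get $\mathbb E[\rho S_H]\le D_\pi^2$. Also $\mathbb E(1-\rho)^2\le D_\pi^2$. Therefore

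$$\mathbb E\min\{1,S_H\}\le2\,\mathbb E[\rho S_H]+P^\pi(\rho<1/2)\le6D_\pi^2. \tag{7}$$

A monitor exits at most once. So this episode contributes at most

$$P^\pi(S_H>1)+\mathbb E\sum_h\mathbf 1\{S_h\le1\}\,p(y_h)\mathbf 1\{y_h\in E_{\rm err}\}$$

to $\sum_{y\in E_{\rm err}}p(y)n(y)$. Let $t=\alpha\,\mathrm{tv}(z_h)$. Given the history up to $z_h$, the mean of $p(y_h)\mathbf 1\{y_h\in E_{\rm err}\}$ is at most $t\,g(t)\le2\alpha^2v(z_h)$, by (4). The contribution is thus at most $(1+2\alpha^2)\,\mathbb E\min\{1,S_H\}\le18\alpha^2D_\pi^2$. Sum over the log and use (1). ∎

The *stopped record* of a monitored episode is its history up to and including the cell and coin of step $\sigma$. If $\sigma=\infty$, it is the whole episode.

**Lemma 3.** *For every policy $\pi$ with its monitor:*

1. *For every thin $E$, $\hat P^\pi(y_h\in E\text{ for some }h<\sigma)\le4b/\gamma$.*
2. *$|\hat J(\pi)-J(\pi)|\le2\Gamma(\pi)+\varepsilon_0$.*
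3. *The laws of the stopped record in $M^*$ and $\hat M$ are within total variation $(\Gamma(\pi)+\varepsilon_0)/\alpha+4b/\gamma$.*

*Proof.* A cell visited before $\sigma$ lies in $\mathcal K$, where $Q\le\hat n$. By (5), the probability in item 1 is at most $\gamma^{-1}\sum_{y\in E}p(y)\hat n(y)$. Since $\hat n\le2n+2(\sqrt n-\sqrt{\hat n})^2$, Lemma 1 bounds this by $(2b+2\beta)/\gamma\le4b/\gamma$.

Now run $\pi$ in both models with the same randomness for actions, levels and coins, and couple the outcomes maximally. Runs that agree so far then separate at the outcome of step $h$ with probability $\mathrm{tv}(z_h)$.

Let $\tau$ be the first step at which the true run visits $E_{\rm err}$, with $\tau=\infty$ if there is none. By Lemma 2, $P^\pi(\tau\le H)\le\Gamma(\pi)$. For $h<\tau$ we have $g(\alpha\,\mathrm{tv}(z_h))<1$. By (4), the probability of separating at a step $h<\tau$ is at most

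$$\mathbb E\sum_{h<\tau}\mathrm{tv}(z_h)\le\frac1\alpha\Big(\mathbb E\sum_{h\le\min\{\tau,H\}}g(\alpha\,\mathrm{tv}(z_h))+\varepsilon_0\Big)=\frac{P^\pi(\tau\le H)+\varepsilon_0}{\alpha}.$$

Any other separation requires $\tau\le H$, which proves item 2.

If the runs separate at a step $h$ with $\tau\le h<\sigma$, then the fitted run visits $E_{\rm err}$ before $\sigma$. Item 1 bounds the probability of this event, which proves item 3. ∎

### B.3 The Invariant

Let $u(\pi)=\Delta+\mathrm{Reg}(\pi)$. We will show that the following holds at the start of epoch $\Delta$, and hence throughout it:

$$\Gamma(\pi)\le u(\pi)/16\qquad\text{for all }\pi. \tag{$I_\Delta$}$$

This is trivial for $\Delta=16$. Lemmas 4–7 and 9 assume $(I_\Delta)$ and $\Delta\ge1/T$.

**Lemma 4.** *In every stage, for every cap and every $\pi$, we have $u(\pi)/2\le\kappa c(\pi)\le2u(\pi)$. The stopped records in $M^*$ and in the stage model are within total variation $c(\pi)/8$. Also $\mathrm{Reg}(\hat\pi)\le\Delta$.*

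*Proof.* Since $\varepsilon_0\le\Delta/8$, Lemma 3 gives $|\hat J(\pi)-J(\pi)|\le\Delta/4+\mathrm{Reg}(\pi)/8$. Hence the optimal values of the two models differ by at most $\Delta/4$, and $|\widehat{\mathrm{Reg}}(\pi)-\mathrm{Reg}(\pi)|\le u(\pi)/2$. This gives the first claim. Applying it to $\hat\pi$ gives the last.

By Lemma 3, the total variation is at most

$$\frac{u(\pi)/16+\Delta/8+\Delta/16}{\alpha}\le\frac{u(\pi)}{16\kappa}\le\frac{c(\pi)}8.\qquad∎$$

Fix a stage. For round $j$, we use the following notation.

- $B_j$ is the set $B$ at the start of the round, and $B_{L+1}$ is its value after the last round.
- $U_j$ and $m_j$ are the final values of $U$ and $m$.
- $W_j$ is the total price of the episodes logged in the round.
- $n_j^+$ is the resulting increase in $n$.
- $X_1$ is the set in (6) for the stage model, and $X_{j+1}$ is that set for the answer that ends round $j$.

Step 3(b), the bound $\hat e^\pi\le Q$ and Lemma 4 give

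$$m_j\le51Q\,\mathbf 1_{B_j},\qquad W_j\le\|m_j\|\le T,\qquad\|(m_j-n_j^+)_+\|\le W_j/8. \tag{8}$$

These inequalities also hold in a round cut short by the horizon.

**Lemma 5.** *For each completed stage there is a set $G$ of cells with $\hat e^\pi(G)\le(L+1)c(\pi)$ for all $\pi$, such that every $y\notin\mathcal K\cup G$ has $n(y)<4Q(y)$ before the stage and $n(y)>9Q(y)$ after it.*

*Proof.* A cell in $B_{j+1}\setminus X_{j+1}$ has $m_j\ge50Q$ and $\hat n<16Q$. By (6), it has $n_j^+\le n<25Q$, so $m_j-n_j^+\ge25Q$. By (8),

$$Q(B_{j+1})\le W_j/200+\beta\le\tfrac12\min\{T,Q(B_j)\}+\beta.$$

Hence $Q(B_{L+1})\le2^{-L}T+2\beta\le3\beta$.

Let $G$ be the union of $U_1,\dots,U_L$, $B_{L+1}$ and $X_1,\dots,X_{L+1}$. Step 3(b) ended in each round, so $\hat e^\pi(U_j)\le c(\pi)$. By (5),

$$\hat e^\pi(G)\le Lc(\pi)+(L+4)\beta/\gamma\le(L+1)c(\pi).$$

A cell outside $\mathcal K\cup G$ starts the stage with $\hat n<Q$. It leaves $B$ in some round because $\hat n\ge16Q$. Both claims about $n$ follow from (6). ∎

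**Lemma 6.** *If epoch $\Delta$ is completed, then $(I_{\Delta/2})$ holds at its end.*

*Proof.* Fix $\pi$ and a set $E$ that is thin at the end of the epoch. Then $E$ is thin throughout the epoch. Let $d^\pi(y)$ be the probability of visiting cell $y$ in $M^*$, so that $\sum_yd^\pi(y)=H$.

Draw one episode of $\pi$ in $M^*$. Apply to it the monitor of $\pi$ from each of the $4HL$ stages, with independent coins. Say that a stage *fails* if, for its monitor, one of the following occurs:

1. the episode visits $E$ before $\sigma$;
2. the episode is discarded;
3. the monitor exits in the stage's set $G$;
4. the monitor exits at a cell with $Q(y)<d^\pi(y)/H$.

In the stage model, these events have probabilities at most $4b/\gamma$, $c(\pi)$, $(L+1)c(\pi)$ and $1/\gamma$. The four bounds come from Lemma 3, Step 2, Lemma 5 and (5), respectively. The first and last are at most $c(\pi)$.

Failure is determined by the stopped record. By Lemma 4 and $L\ge5$, each stage therefore fails in $M^*$ with probability at most

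$$(L+5)c(\pi)\le4Lu(\pi)/\kappa=u(\pi)/128.$$

By Markov's inequality, the probability that at least $2HL$ stages fail is at most $u(\pi)/64$.

Let $Y$ be the set of cells with $n(y)>256T^2d^\pi(y)$ at the end of the epoch. Since $\|n\|\le T$, we have $P^\pi(\text{hit }Y)\le1/(256T)\le u(\pi)/64$.

Suppose the episode hits $E$ and avoids $Y$. In a stage that does not fail, the monitor must stop, and it exits at a cell $y$ of the episode with $y\notin\mathcal K\cup G$. By Lemma 5, that stage more than doubles $n(y)$ and leaves $n(y)>9d^\pi(y)/H$.

If this happens $r$ times at the same cell, then $2^r<256HT^2\le2^{2L}$, because $y\notin Y$. The episode has $H$ cells, so at most $2HL$ stages do not fail. Hence at least $2HL$ stages fail.

It follows that $P^\pi(\text{hit }E)\le u(\pi)/32\le(\Delta/2+\mathrm{Reg}(\pi))/16$. ∎

### B.4 The Regret of an Epoch

A *block* consists of one logged episode and the episodes of $\hat\pi$ that follow it.

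**Lemma 7.** *A complete block has average regret at most $4\Delta$ per episode. If $\mu$ is the last cap of the epoch, the regret of the epoch is $O(L^5\beta\|\mu\|/\Delta+HL^3\beta)$, whether or not the epoch is completed.*

*Proof.* Since $\kappa c(\pi)\ge\Delta$, a complete block has between $\kappa c(\pi)/\Delta$ and $2\kappa c(\pi)/\Delta$ episodes of $\hat\pi$. By Lemma 4 its regret is at most $4\kappa c(\pi)$. This proves the first claim. It also bounds the regret of the epoch by $4\kappa$ times the sum of $W_j$ over all its rounds.

Let $\bar Q$ be the quota under the last cap. It dominates all earlier quotas of the epoch. Consider the potential

$$\Psi=\sum_y\min\{n(y),76\bar Q(y)\}\le76L\gamma\|\mu\|.$$

By (6), a cell in $B_j\setminus X_j$ starts round $j$ with $n<25Q$. Its term in $\Psi$ therefore grows by at least $\min\{n_j^+,51Q\}\ge\min\{n_j^+,m_j\}$. Also $m_j(X_j)\le51\beta$. By (8),

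$$\tfrac78W_j\le\|\min\{m_j,n_j^+\}\|\le(\text{increase of }\Psi\text{ in round }j)+51\beta.$$

An epoch has at most $4HL^2$ rounds, so its total price is $O(L\gamma\|\mu\|+HL^2\beta)$. Finally, $\kappa=O(L)$ and $\gamma=O(L^3\beta/\Delta)$. ∎

### B.5 Bounding the Cap by the Reach Coefficient

Write $\mathrm{reach}_k$ for $\mathrm{reach}_k(M^*)$.

**Lemma 8.** *For every $k$ there are $\mu^*:\mathcal Z\to[0,\infty)$ and $\eta\ge0$ with $\|\mu^*\|+k\eta\le3k\,\mathrm{reach}_k$, such that*

$$P^\pi(\text{hit }E)\le\mu^*(E)+\eta\qquad\text{for all }\pi\text{ and all }E\subseteq\mathcal Z.$$

*Proof.* Let $F(E)=\max_\pi P^\pi(\text{hit }E)$. By linear programming duality, the least feasible value of $\|\mu^*\|+k\eta$ equals

$$\max\Big\{\sum_Ex_EF(E):\ x\ge0,\ \ \sum_Ex_E\le k,\ \ \sum_{E\ni z}x_E\le1\text{ for all }z\Big\}.$$

Take an optimal $x$. Draw $E_1,\dots,E_k$ independently, choosing $E$ with probability $x_E/k$ and the empty set with the remaining probability. The sets $E_i'=E_i\setminus\bigcup_{j\ne i}E_j$ are disjoint.

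Given $E_i$, each of its elements remains in $E_i'$ with probability at least $(1-1/k)^{k-1}\ge1/3$. Apply this to the first element of $E_i$ visited by a policy that attains $F(E_i)$. We get $\mathbb EF(E_i')\ge\mathbb EF(E_i)/3$. Summing over $i$ gives $k\,\mathrm{reach}_k\ge\frac13\sum_Ex_EF(E)$. ∎

**Lemma 9.** *If $\Delta\ge24\kappa\,\mathrm{reach}_k$, then $\|\mu\|\le12k\,\mathrm{reach}_k$ throughout epoch $\Delta$.*

*Proof.* Take $\mu^*,\eta$ from Lemma 8. Then $\eta\le\Delta/(8\kappa)\le c(\pi)/8$ for all $\pi$. Consider an update in Step 2 with policy $\pi$, and let $V=\{z:f^\pi(z)>2\mu^*(z)\}$.

Each pair is visited at most once per episode, so we may flip all the monitor's coins in advance. A discard in $V$ requires the episode to hit the random set of pairs in $V$ whose coins say "discard". This set is independent of the episode. By Lemma 8, a discard in $V$ has probability in $M^*$ at most

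$$\sum_{z\in V}\theta(z)\mu^*(z)+\eta\le\tfrac12o^\pi(V)+c(\pi)/8.$$

In the stage model its probability is $o^\pi(V)$. By Lemma 4 the two probabilities differ by at most $c(\pi)/8$. Hence $o^\pi(V)\le c(\pi)/2<\|o^\pi\|/2$.

The update replaces $\mu$ by $\max\{\mu,f^\pi\}$, and $f^\pi\le2\mu^*$ outside $V$. So $\|\min\{\mu,2\mu^*\}\|$ grows by at least half as much as $\|\mu\|$ does. Since $\mu$ starts at $0$, we conclude that $\|\mu\|\le4\|\mu^*\|\le12k\,\mathrm{reach}_k$. ∎

### B.6 Concluding the Regret Analysis

*Proof of Theorem 1.* There are at most $L$ epochs with $4HL^2$ rounds each, which gives the number of calls. By Lemma 6 and induction, the invariant holds in every epoch.

Fix $k$. If $k\le H$, then $\mathrm{reach}_k=1$ and the bound is trivial. So let $k>H$, and put $\Delta_*=24\kappa\,\mathrm{reach}_k$.

- By Lemmas 7 and 9, an epoch with $\Delta\ge\Delta_*$ has regret $O(L^5\beta k\,\mathrm{reach}_k/\Delta+HL^3\beta)$. These bounds sum to $O(L^4k\beta)$.
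- By Lemma 7, the epochs with $\Delta<\Delta_*$ have total regret at most $4\Delta_*T+1$. The extra $1$ covers the logged episode of an incomplete block.
- If all epochs are completed, the invariant holds for some $\Delta\in[1/T,2/T)$. By Lemma 4, the remaining episodes have total regret at most $2$.

Adding the three bounds proves the theorem. ∎

*Oracles for i.i.d. data.* Before each call, rerun $N$ blocks drawn uniformly with replacement from the $N$ logged blocks. Give the first episode of each rerun to the oracle. Its guarantee for the uniform mixture is exactly (1) for the log, so all lemmas still apply.

A rerun has the same regret and length as the original block, and each block is rerun once per call in expectation. The first bound above is therefore multiplied by $O(HL^3)$ in expectation, and the other two are unchanged. If some answer violates its guarantee with probability $\delta$, the expected regret increases by at most $\delta T$.

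## Appendix C. Proofs for Section 4

*Proof of Theorem 2.* Under (3), we have $f^\pi\le\hat d^\pi\le\mu$, so $o^\pi=0$ for every $\pi$. Lemmas 1–7 use only two properties of Step 2: the cap increases within an epoch, and $\|o^\pi\|\le c(\pi)$ after the step. Both still hold.

Each stage adds at most $\bar C$ to $\|\mu\|$, so $\|\mu\|\le4HL\bar C$. By Lemma 7, epoch $\Delta$ has regret $O(L^6H\bar C\beta/\Delta)$. Split the epochs at $\Delta_*=L^3\sqrt{H\bar C\beta/T}$, as in the proof of Theorem 1. This gives the regret bound.

For the computation, each value $\max_\pi\hat d^\pi(z)$ in (3) is a planning problem with an indicator reward. Step 3(b) asks whether

$$\max_\pi\big\{\hat e^\pi(U)+\hat J(\pi)/\kappa\big\}>\big(\Delta+\hat J(\hat\pi)\big)/\kappa.$$

Add to the state one bit that records whether the monitor has exited. Since nothing is discarded, this bit is a function of the past cells, so a policy may use it. The left side is then the optimal value for an additive reward, and dynamic programming computes it.

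Each exit distribution, and hence $\hat n$, is computed by forward passes in the same augmented model. The test in Step 3(b) is performed $T+O(HL^3)$ times, and the log has at most $T$ entries. The bound on the number of operations follows. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 3

**Comparing the coefficients.** Policies that never stop show that $\mathrm{reach}_k(M)\le\mathrm{reach}_k(M^\dagger)$.

Conversely, take $k$ disjoint sets in $M^\dagger$. Split each into four parts, according to the stop bit and to whether the state is a sink. Map a non-sink pair $(s,(a,j))$ to $(s,a)$. Map a sink pair in layer $h$ with action $(a,j)$ to the set $\mathcal S_h\times\{a\}$. For each of the four types, the $k$ images are disjoint.

Hitting probabilities are maximized by Markov policies. A policy in $M$ can imitate a Markov policy of $M^\dagger$ by drawing the stop bit privately and acting as if in the sink after stopping. It hits the image whenever the imitated policy hits the original part. Thus $\mathrm{reach}_k(M^\dagger)\le4\,\mathrm{reach}_k(M)$, and the claim about $\Phi$ follows.

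**The class.** Let $k$ be the largest integer with $k\beta\le T\,\mathrm{reach}_k(M)$. It exists and is at most $T$. Evaluating $\Phi$ at $k+1$ gives $\Phi(M)\le2(k+1)\beta\le4k\beta$. Put $\eta=\mathrm{reach}_k(M)/2$ and

$$R=\min\{k\beta,\eta T\}\ge\Phi(M)/8.$$

Let $E_1,\dots,E_k$ attain $\mathrm{reach}_k(M)$, with maximal hitting probabilities $F_i$. Let $I=\{i:F_i\ge\eta\}$, so that $\sum_{i\in I}F_i\ge k\eta$. For $i\in I$ set $\epsilon_i=\eta/(4F_i)\le1/4$. Then $\sum_{i\in I}1/\epsilon_i\ge4k$.

In the model $M_0$, stopping at a pair in $E_i$ with $i\in I$ pays a Bernoulli reward of mean $1/2-\epsilon_i$. Stopping at any other non-sink pair pays $1/2$. An episode that never stops receives $1/2$ at step $H$. All other rewards are zero. For $i\in I$, the model $M_i$ is the same except that the mean on $E_i$ is $1/2+\epsilon_i$. Let $\mathcal M$ consist of these models.

Let $x_i(\pi)$ be the probability of stopping in $E_i$, and let $R_i=\epsilon_i\sum_tx_i(\pi_t)$. We use three facts.

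- In $M_0$, the regret is $\sum_{i\in I}R_i$.
- In $M_i$, the optimal value is at least $1/2+\epsilon_iF_i=1/2+\eta/4$. So the regret is at least $\eta T/4-R_i$.
- The KL divergence between one episode of $\pi$ in $M_0$ and in $M_i$ is at most $16\epsilon_i^2x_i(\pi)\le1$. The same bound holds for $D^2$.

**Black-box reductions.** In $M_0$, let the oracle always answer $M_0$. If the expected regret there exceeds $R/128$, we are done. Otherwise, since $\sum_{i\in I}1/\epsilon_i\ge4k$, some $i\in I$ satisfies

$$\epsilon_i\,\mathbb E_0R_i\le\frac{R}{512k}\le\frac{\beta}{512},\qquad\mathbb E_0R_i\le\frac{\eta T}{128}.$$

By Markov's inequality, with probability at least $1-1/32-1/16$ in $M_0$, both $16\epsilon_iR_i\le\beta$ and $R_i\le\eta T/8$.

In $M_i$, let the oracle answer $M_0$ as long as the sum of $16\epsilon_i^2x_i(\pi_t)$ over all episodes so far is at most $\beta$. Afterwards it answers $M_i$. These answers satisfy (1) for any sublist of the episodes, and their online error is at most $\beta+1$.

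Give the reduction the same internal randomness in both models. On the event above, it receives the same answers and plays the same policies. Its regret in $M_i$ is then at least $\eta T/8$. So its expected regret in $M_i$ is at least $\eta T/16\ge R/128\ge\Phi(M)/1024$.

**All algorithms.** Let $\beta=1$, and choose $i$ in the same way. By the chain rule, the KL divergence between the whole interactions in $M_0$ and $M_i$ is at most $16\epsilon_i\mathbb E_0R_i\le1/32$. By Pinsker's inequality, their total variation is at most $1/8$. So $R_i\le\eta T/8$ with probability at least $1/2$ in $M_i$, and the same bound follows. ∎

### D.2 Consequences of Theorem 3

**Necessity of coverability.** For $k\ge|\mathcal Z|$, singleton sets give $\mathrm{reach}_k(M)=C/k$. For smaller $k$, we have $\mathrm{reach}_k(M)\ge1/|\mathcal Z|$. Hence $\Phi(M)\ge2\sqrt{CT\beta}$ for all large $T$. By Theorem 3, regret $\sqrt{KT\beta}$ for all $T$ forces $C\le2^{18}K$.

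**The $L^q$ exponent.** Let $k$ be a power of two and $\eta=k^{-(1-1/q)}$. Consider an MDP $M$ with two actions. With probability $\eta$, its first step leads to the root of a deterministic binary tree with $k$ leaves. Otherwise it leads to a chain with one state per layer. The horizon is $\log_2k+2$.

Each layer of $M^\dagger$ has at most $8$ pairs off the tree and at most $4k$ pairs on it. Choose $\nu_h$ to give each pair off the tree mass at least $1/16$, and each pair on it mass at least $1/(8k)$. Then

$$\|d^\pi/\nu_h\|_{L^q(\nu_h)}^q\le16^{q-1}+\eta^q(8k)^{q-1}\le16^q,$$

so $C_q\le16$. The leaves show that $\mathrm{reach}_{k'}(M)\ge\eta$ for all $k'\le k$. Hence $\Phi(M)\ge\min\{\eta T,k\beta\}$. Choosing $k$ within a factor two of $(T/\beta)^{q/(2q-1)}$ gives regret $\Omega(T^{q/(2q-1)}\beta^{(q-1)/(2q-1)})$, with $H=O(\log T)$.

### D.3 Proof of Theorem 4

Take two actions, and one good and one bad state in each layer after the first. The initial state is good. Draw a code uniformly from $\{0,1\}^H$. An episode stays in good states as long as its actions match the code, and it earns reward $1$ only if all $H$ actions match. This MDP has $C\le4H$.

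Let $M^{(j)}$ agree with the true model on the first $jL$ layers. In later layers, it sends every action to the bad state and pays nothing. The oracle answers call $j$ with $M^{(j)}$ if that answer satisfies (1) with $\beta=1$. Otherwise it answers with the true model.

Consider the idealized run in which call $j$ is always answered by $M^{(j)}$. Suppose $j$ calls precede episode $t$. By assumption, $(j+1)L\le H$. Let $\zeta_t$ be the probability that $\pi_t$ matches the first $(j+1)L$ bits. Given what the reduction has seen, the last $L$ of these bits are uniform. So $\mathbb E\zeta_t\le2^{-L}$, and with probability at least $7/8$ we have $\sum_t\zeta_t\le1/2$.

On this event every idealized answer is valid. Indeed, if episode $t$ precedes call $j$, its laws under the true model and under $M^{(j)}$ are within total variation $\zeta_t$. It therefore contributes at most $2\zeta_t$ to (1).

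The actual run thus coincides with the idealized one, and $\sum_tJ(\pi_t)\le\sum_t\zeta_t\le1/2$. Averaged over the code, the expected regret is at least $\frac78(T-\frac12)\ge T/2$. Some code attains this bound. ∎
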